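# Learning Sparse Combinatorial Representations from Few Tasks: A Statistical Threshold at $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage submodular maximization selects a summary of $l$ out of $n$ elements, from which each of many submodular tasks then picks $k$. We determine how many sampled tasks are needed to learn a summary that is an $\alpha$-approximation on unseen tasks. Suppose that tasks are monotone, that no single element is worth more than $1$, and that the best summary has expected value at least $v$, where $0<v\le k/2$. For every fixed $\alpha\in(0,1)$ and all sufficiently large $k$ and $n/l$, the sample complexity is $\Theta((l/v)\log(n/l))$ if $\alpha<1-1/e$, and $k$ times larger if $\alpha>1-1/e$. This threshold is information-theoretic: the lower bounds hold for learners that see every training task in full and have unlimited time. Below the threshold, an efficient one-pass algorithm is optimal. We also show that solving the two-stage problem exactly can be a poor way to learn. When $k$ divides $l$, there are distributions and sample sizes for which our algorithm has ratio close to $1-1/e$, while every optimal summary of the training tasks has ratio close to $0$.

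## 1. Introduction

In this paper, we ask how much data it takes to learn a combinatorial representation. Consider an encyclopedia that keeps a short list of articles from which every reader can assemble a few that cover their interests. The list is built from the interests of past readers, but it is meant for future ones. How many past readers are needed?

Balkanski, Krause, Mirzasoleiman and Singer (2016) modeled the choice of such a list as *two-stage submodular maximization*, a combinatorial counterpart of dictionary learning. Each reader, or task, is a submodular function. The goal is a summary of $l$ out of $n$ elements that has high average value when each task takes its best $k$ elements from it. They obtained an approximation ratio that tends to $1-1/e$ as $k$ grows.

That guarantee concerns the given tasks. Stan et al. (2017) transferred such guarantees to new tasks by uniform convergence: with on the order of $l\log n$ training tasks, every summary has nearly the same training and test value. This suggests that statistics and optimization are separate matters. The sample size would be dictated by the number of summaries, and $1-1/e$ would only be the price of efficient computation.

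We show that the two are not separate. The constant $1-1/e$ is also the point at which the sample complexity jumps by a factor of $k$. To describe the results, suppose that single elements are worth at most $1$, that the optimum is at least $k/2$, and that $k$ and $n/l$ are large.

- **Below the threshold.** For every fixed ratio $0<\alpha<1-1/e$, the sample complexity is $\Theta((l/k)\log(n/l))$. Note that $l/k$ tasks are needed just to use each element of a summary once. The upper bound comes from a multiplicative weights algorithm in which each task assigns *prices* to the elements. For $l\ge2k$ and a small distance $\Delta$ from the threshold, the leading constant is $\Theta(\Delta^{-2})$.
- **Above the threshold.** For every fixed ratio $1-1/e<\alpha<1$, the sample complexity is $\Theta(l\log(n/l))$. The lower bound holds with unlimited computation, and even if the learner may enlarge its summary by any constant factor. For $k=\sqrt n$ and $l=2k$, crossing the threshold raises the number of tasks from $\Theta(\log n)$ to $\Theta(\sqrt n\log n)$.
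- **Overfitting.** Between these two sample sizes, better optimization can give worse summaries. When $k$ divides $l$, we construct a distribution on which any constant gain beyond $1-1/e$ on the training tasks forces a loss on new tasks. Exact optimizers of the training objective are almost worthless on this distribution.

The main tool for the lower bounds is a construction of submodular functions with exponentially many prescribed *peaks* and *pits*. The threshold and the overfitting result include the case $l=k$, so they also apply to ordinary stochastic submodular maximization.

## 2. Learning Two-Stage Summaries

Let $N$ be a ground set of size $n$, and let $1\le k\le l<n$. A *task* is a monotone submodular function $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$ and $f(\{a\})\le1$ for all $a\in N$. The last condition fixes the unit of value. We write $f_T(a)=f(T\cup\{a\})-f(T)$ and
$$\bar f(S)=\max_{T\subseteq S,\ |T|\le k}f(T)\in[0,k].$$
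For a distribution $\mathcal D$ over tasks and independent samples $f_1,\dots,f_m\sim\mathcal D$, the test value and the training value of $S$ are
$$F_{\mathcal D}(S)=\mathbf E_{f\sim\mathcal D}[\bar f(S)],\qquad \hat F(S)=\frac1m\sum_{j=1}^m\bar f_j(S).$$
A *summary* is a set of at most $l$ elements, and $\mathrm{OPT}(\mathcal D)$ is the largest test value of a summary. Maximizing $\hat F$ over summaries is the two-stage problem of Balkanski et al. (2016).

A *learner* is any randomized map from $f_1,\dots,f_m$, given as complete tables of values, to a summary. A multiplicative guarantee requires a lower bound $v>0$ on the optimum, since otherwise all training tasks might be zero. Let $m^\star(\alpha)$ be the least $m$ for which some learner satisfies
$$\mathbf E[F_{\mathcal D}(S)]\ge\alpha\cdot\mathrm{OPT}(\mathcal D)\quad\text{for every }\mathcal D\text{ with }\mathrm{OPT}(\mathcal D)\ge v.$$
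Throughout, $x(A)=\sum_{a\in A}x(a)$ for a vector $x$, and
$$M=\frac lv\ln\frac nl,\qquad \varphi(t)=1-e^{-t}.$$

### 2.1. Warm up: learning by enumeration

We start from the standard guarantee for multiplicative weights (Freund and Schapire, 1997). A proof is in Appendix A.

**Lemma 2.1.** *Let $\Omega$ be finite, $\eta\in(0,1]$, and $P_1,\dots,P_m\in[0,1]^\Omega$. Let $x_1$ be the uniform distribution on $\Omega$, and let $x_{j+1}(a)\propto x_j(a)e^{\eta P_j(a)}$. For every nonempty $O\subseteq\Omega$,*
$$\frac1{|O|}\sum_jP_j(O)\le(1+\eta)\sum_j\langle x_j,P_j\rangle+\frac1\eta\ln\frac{|\Omega|}{|O|}.$$

Take $\Omega$ to be the family of all $l$-subsets of $N$, let $P_j(S)=\bar f_j(S)/k$, and output a draw from $x_j$ for a uniformly random $j\in[m]$. Since $x_j$ is independent of $f_j$,
$$(1+\eta)\,\mathbf E[F_{\mathcal D}(S)]\ge\mathrm{OPT}(\mathcal D)-\frac{kl\ln(en/l)}{\eta m}.$$
With $\eta=(1-\alpha)/2$ and $n\ge3l$, this gives
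$$m^\star(\alpha)\le\left\lceil 8kM/(1-\alpha)^2\right\rceil.\tag{1}$$
This argument uses only that $\bar f$ takes values in $[0,k]$.

*Does submodularity reduce the number of tasks needed to learn a good summary?*

### 2.2. The threshold

The answer depends on which side of $1-1/e$ the target ratio lies.

**Theorem 2.2.** *For every $\alpha\in(0,1)$ other than $1-1/e$, there is a constant $k_0$ such that, whenever $l\ge k\ge k_0$, $n\ge k_0l$ and $0<v\le k/2$,*
$$m^\star(\alpha)=\begin{cases}\Theta(M)&\text{if }\alpha<1-1/e,\\ \Theta(kM)&\text{if }\alpha>1-1/e.\end{cases}$$
*The implied constants depend only on $\alpha$. If, in addition, $l\ge2k$ and $\alpha=1-1/e-\Delta$ with $0<\Delta\le1/44$, then $m^\star(\alpha)=\Theta(M/\Delta^2)$ with absolute implied constants.*

The upper bounds are (1) and Theorem 3.2. The lower bounds are Theorems 5.2 and 5.4.

## 3. Learning with Prices

In this section we remove the factor $k$ from (1) for ratios below $1-1/e$. The learner keeps a distribution over elements rather than over summaries. Each task reports a price in $[0,1]$ for every element, and these prices account for any shortfall of the current distribution on that task.

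**Scanning a random summary.** Fix a task $f$ and a distribution $x$ on $N$. For $T\subseteq N$, choose a threshold $\tau_T\ge0$ and acceptance probabilities $z_T(a)\in[0,1]$ such that

- $z_T(a)=1$ if $f_T(a)>\tau_T$, and $z_T(a)=0$ if $f_T(a)<\tau_T$;
- $\sum_ax(a)z_T(a)=k/l$.

These are found by sorting the marginal values. Let $p_T(a)=\max\{f_T(a)-\tau_T,0\}\in[0,1]$.

A *scan* starts with $T=\emptyset$ and examines $l$ independent draws from $x$. It accepts a draw $a$ with probability $z_T(a)$, in which case it adds $a$ to $T$. It stops accepting after $k$ acceptances, counting repeated elements.

Each draw is accepted with probability $k/l$, regardless of the past. We can therefore toss the acceptance coins first and draw the accepted elements afterwards. The final set is then $T_r$, where $r\sim\min\{\mathrm{Bin}(l,k/l),k\}$ is independent of the chain
$$T_0=\emptyset,\qquad T_{i+1}=T_i\cup\{a\}\ \text{ with probability }\tfrac lk\,x(a)z_{T_i}(a).$$
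Define the value of the scan, its random *price vector*, and a constant $\rho$ by
$$V=\mathbf E[f(T_r)],\qquad P=\frac1k\sum_{i<r}\Big(1-\frac1k\Big)^{r-1-i}p_{T_i},\qquad \rho=1-\mathbf E\Big[\Big(1-\frac1k\Big)^r\Big],$$
with $0^0=1$. Then $P\in[0,1]^N$. If $S$ is the set of all $l$ draws, then $\mathbf E[\bar f(S)]\ge V$.

By concavity, $1-(1-1/k)^r\ge(1-1/e)\,r/k$. Also $\mathbf E[r]=k-\frac12\mathbf E|\mathrm{Bin}(l,k/l)-k|\ge k-\sqrt k/2$. Hence
$$\rho\ge\Big(1-\frac1e\Big)\Big(1-\frac1{2\sqrt k}\Big).\tag{2}$$

**Lemma 3.1.** *For every $O\subseteq N$,*
$$\rho\,\bar f(O)\le V+\mathbf E\big[P(O)-l\langle x,P\rangle\big],\qquad\text{and}\qquad l\,\mathbf E\langle x,P\rangle\le V.$$

*Proof.* The expected gain in one step of the chain from $T$ is
$$D(T)=\frac lk\sum_ax(a)z_T(a)f_T(a)=\tau_T+\frac lk\langle x,p_T\rangle.$$
Let $T^\star\subseteq O$ attain $\bar f(O)$. By monotonicity and submodularity,
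$$\begin{aligned}\bar f(O)&\le f(T)+\sum_{a\in T^\star}f_T(a)\le f(T)+k\tau_T+p_T(O)\\&=f(T)+kD(T)+p_T(O)-l\langle x,p_T\rangle.\end{aligned}$$
Taking $T=T_i$ and rearranging gives
$$\mathbf E f(T_{i+1})\ge\Big(1-\frac1k\Big)\mathbf Ef(T_i)+\frac1k\Big(\bar f(O)-\mathbf E\big[p_{T_i}(O)-l\langle x,p_{T_i}\rangle\big]\Big).$$
Unrolling this recurrence for $r$ steps and averaging over the independent variable $r$ proves the first inequality. For the second, $\tau_T\ge0$ implies $l\langle x,P\rangle\le\sum_{i<r}D(T_i)$, and this sum has expectation $V$. □

**The algorithm.** Algorithm 1 runs multiplicative weights on the price vectors.

**Algorithm 1** PRICE-LEARNER

1. **input** tasks $f_1,\dots,f_m$, step size $\eta\in(0,1]$
2. $x_1\leftarrow$ the uniform distribution on $N$
3. **for** $j=1,\dots,m$ **do**
4. $\quad P_j\leftarrow$ the price vector of one scan of $f_j$ under $x_j$
5. $\quad x_{j+1}(a)\propto x_j(a)e^{\eta P_j(a)}$ for all $a\in N$
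6. **return** the set of $l$ independent draws from $x_j$, for a uniformly random $j\in[m]$

**Theorem 3.2.** *Let $\mathrm{OPT}(\mathcal D)\ge v$ and $m\ge M/\eta^2$.* PRICE-LEARNER *makes $O(nk)$ value queries per task and returns a summary $S$ with*
$$\mathbf E[F_{\mathcal D}(S)]\ge(\rho-2\eta)\,\mathrm{OPT}(\mathcal D).$$
*In particular, $m^\star(1-1/e-\Delta)\le\lceil16M/\Delta^2\rceil$ for $0<\Delta<1-1/e$ and $k\ge\Delta^{-2}$.*

*Proof.* A scan computes all marginal values at no more than $k$ sets, which gives the query bound. Let $O$ be an optimal summary of size exactly $l$, and let $V_j$ be the value of the scan of $f_j$ under $x_j$. Lemma 2.1 gives
$$\sum_j\big(P_j(O)-l\langle x_j,P_j\rangle\big)\le\eta\sum_jl\langle x_j,P_j\rangle+\frac l\eta\ln\frac nl.$$
Take expectations and apply both parts of Lemma 3.1, conditionally on $x_j$ and $f_j$. We obtain
$$\rho\,m\,\mathrm{OPT}(\mathcal D)\le(1+\eta)\sum_j\mathbf E[V_j]+\frac l\eta\ln\frac nl.$$
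Since $x_j$ is independent of $f_j$, we have $\mathbf E[F_{\mathcal D}(S)]\ge\frac1m\sum_j\mathbf E[V_j]$. The last term in the display is $vM/\eta\le\eta m\,\mathrm{OPT}(\mathcal D)$. The ratio is therefore at least $(\rho-\eta)/(1+\eta)\ge\rho-2\eta$. For the final claim, take $\eta=\Delta/4$ and use (2). □

## 4. Peaks and Pits

Value query lower bounds hide one good set in a function that otherwise looks like $k\varphi(|T|/k)$. This fails against our learners, who see the whole function. We instead hide the good set among exponentially many sets that are equally good on the training tasks.

Call a family of sets *$\gamma$-sparse* if any two distinct members share at most $\gamma k$ elements. We need two elementary facts, both proved in Appendix A.

**Lemma 4.1.** *Let $0<\gamma<1$, $k\le s\le4k$ and $q\ge(4e/\gamma)^2$. There are at least $q^{\gamma k/2}$ words in $[q]^s$ such that any two agree in at most $\gamma k$ positions.*

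**Lemma 4.2.** *Let $\sigma,\theta>0$, $L=\lceil(\sigma+1)/\theta\rceil$ and $\gamma\le L^{-2}$. If $x\in[0,1/k]^E$ and $x(E)\le\sigma$, then fewer than $L$ members $A$ of a $\gamma$-sparse family on $E$ have $x(A)\ge\theta$. In particular, a set of size at most $\sigma k$ meets fewer than $L$ members in $\theta k$ or more elements.*

The next lemma lets us decide, separately for each member of a sparse family, whether it is almost as valuable as possible or almost worthless.

**Lemma 4.3.** *For every $\delta\in(0,1/4]$ there is a $\gamma_0(\delta)>0$ such that the following holds for $0<\gamma\le\gamma_0(\delta)$ and $k\ge1/\gamma$. Let $\mathcal A$ be a $\gamma$-sparse family of subsets of a finite set $E$, each of size at most $k$ and each labeled as a peak or a pit. There is a task $f$ on $E$ such that:*

1. *$f(A)\ge|A|-3\delta k$ for every peak $A$, and $f(A)\le3\delta k$ for every pit $A$.*
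2. *If $|T|\le k$, $\theta\ge0$, and $|T\cap A|\le\theta k$ for every peak $A$, then $f(T)\le k\big(\varphi(|T|/k)+\theta+\delta\big)$.*
3. *If $|T|\le k$ and $|T\cap A|\le\gamma k$ for every $A\in\mathcal A$, then $f(T)=k\varphi(|T|/k)$.*

**The construction.** Up to truncation, the function is $k(1-e^{-H})$. The exponent $H$ is $|T|/k$ plus one term for each member of $\mathcal A$ that meets $T$ substantially. A single peak of full height uses almost all the slack in the submodularity inequalities, so simply adding these terms breaks the inequalities at elements shared by several members. We repair this with two corrections. The first makes the effects of different members on a shared element multiply. The second is a quadratic penalty on the mass of shared elements. By Lemma 4.2 that mass is tiny, so the corrections fix the derivatives while barely changing the values. The full proof is in Appendix B.

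## 5. Lower Bounds

All three lower bounds use one family of distributions. The ground set is divided into blocks, and each block has two secrets. An *index* takes about $k\log(n/l)$ tasks from the block to learn, and is needed to exceed $1-1/e$. A *coloring* takes about $\log(n/l)$ such tasks, and is needed to approach $1-1/e$.

### 5.1. The hard distributions

**Parameters.** Fix an accuracy $\theta\in(0,1/4]$, a bias $\epsilon\in[0,1)$, and $B\ge1$. We allow the learner to output up to $Bl$ elements. Set
$$\delta=\frac\theta6,\quad J=\Big\lceil\frac8{\theta^2}\Big\rceil,\quad L=\Big\lceil\frac{8B/\theta+1}\theta\Big\rceil,\quad\beta=\frac\theta L,\quad\gamma=\min\{\gamma_0(\delta),L^{-2}\}.$$
In this section $0<v\le k/2$, and $k$ and $n/l$ are sufficiently large in terms of $\theta$ and $B$. Let
$$b=\max\{1,\lfloor l/(2k)\rfloor\},\quad s=\lfloor l/b\rfloor,\quad\pi=k/s,\quad q=\lfloor\sqrt{n/l}\rfloor.$$
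Then $k\le s\le4k$ and $l\le4kb$. If $l\ge2k$, then $\pi\le1/2$.

**Blocks and candidates.** The ground set contains $b$ disjoint blocks, each a copy of $[s]\times[q]\times[q]$. We call the three coordinates *position*, *color* and *symbol*. The remaining elements of $N$ are worthless. Split the positions into $J$ nonempty groups of size at most $2s/J$. The *cell* $(g,c)$ of a block consists of its elements with position in group $g$ and color $c$.

Let $I=\lceil q^{\gamma k/4}\rceil$. For large $k$ we have $q^JI\le q^{\gamma k/2}$. We can thus assign a distinct word $\omega^{\kappa,i}$ from Lemma 4.1 to each pair of a coloring $\kappa\in[q]^J$ and an index $i\in[I]$. Writing $g(p)$ for the group of position $p$, define the *candidate*
$$O_{\kappa,i}=\{(p,\ \kappa(g(p)),\ \omega^{\kappa,i}_p):p\in[s]\}.$$
The candidates of a block form a $\gamma$-sparse family.

**Tasks.** Each block receives an independent, uniformly random secret $(\kappa^\star,i^\star)$. The secrets determine $\mathcal D$ as follows. Let $\lambda=v/((1-\theta)k)\le1$. With probability $1-\lambda$ the task is zero. Otherwise, choose a uniformly random block, and make the following independent choices in it.

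1. Each cell $(g,c)$ is *live* with probability $\pi$ if $c=\kappa^\star(g)$, and with probability $(1-\epsilon)\pi$ otherwise. Let $R$ be the union of the live cells.
2. A set $W\subseteq[I]$ contains $i^\star$, and contains each other index with probability $\beta$.

For every coloring $\kappa$ and every $i\in W$, form a peak from the first $k$ elements of $O_{\kappa,i}\cap R$, or from all of them if there are fewer. There are no pits. The task is the function of Lemma 4.3 on $R$, extended to $N$ by ignoring all other elements.

The *record* of a nonzero task consists of its block, $R$ and $W$. It determines the task, so we may give the records to the learner.

**The optimum.** The secret candidates together have $bs\le l$ elements. In a block, $Y=|O_{\kappa^\star,i^\star}\cap R|$ has mean $k$ and variance at most $s^2/(2J)\le\theta^2k^2$. Hence $\mathbf E\min\{Y,k\}\ge(1-\theta/2)k$, and Lemma 4.3(1) gives
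$$\mathrm{OPT}(\mathcal D)\ge\lambda k(1-\theta)=v.$$

**The learner's value.** Let $S_h$ be the part of the output $S$ in block $h$, and let $r_h$ be the number of training tasks from that block. Define
$$\sigma_h=\frac{|S_h|}s,\qquad \mathrm{val}_h=\frac{\mathbf E_f[\bar f(S_h)]}k,\qquad y_h=\frac{\mathbf E_R|S_h\cap R|}k,$$
where the expectations are over a fresh task from block $h$.

From now on $h$ is a uniformly random block, and expectations also range over the secrets, the training tasks and the learner's coins. A learner with ratio $\alpha$ for all choices of the secrets must satisfy
$$\mathbf E[\mathrm{val}_h]\ge\alpha(1-\theta).\tag{3}$$
Using $l<b(s+1)$, $\lambda\le2v/k$, $l\le4kb$ and $\ln(n/l)\le4\ln q$, we also have
$$\mathbf E[\sigma_h]\le B\Big(1+\frac1k\Big),\qquad\mathbf E[r_h]=\frac{\lambda m}b\le\frac{32m}M\ln q.\tag{4}$$

### 5.2. Above the threshold

We first show that, with few tasks, the learner gains almost nothing from the peaks.

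**Lemma 5.1.** *Let $c_1=\gamma\theta/(256\ln(1/\beta))$. If $m\le c_1kM$, then*
$$\mathbf E[\mathrm{val}_h]\le\mathbf E[\varphi(\min\{y_h,1\})]+6\theta.$$

*Proof.* By (4) and Markov's inequality, each of the conditions
$$\sigma_h\le2B/\theta\qquad\text{and}\qquad\beta^{-r_h}\le q^{\gamma k/8}$$
fails with probability at most $\theta$. If the first holds, let $\mathcal L$ be the set of indices $i$ such that $|S_h\cap O_{\kappa,i}|\ge\theta k$ for some $\kappa$. Otherwise let $\mathcal L=\emptyset$. The first condition implies $|S_h|\le8Bk/\theta$, so $|\mathcal L|<L$ by Lemma 4.2.

Condition on all the underlying randomness except the secret index of block $h$ and the $r_h$ sets $W$ observed in that block. Let $\mathbf P_i$ be the law of these sets when $i^\star=i$. Let $\mathbf P_0$ be the law under which every index enters every set independently with probability $\beta$. Then $\mathbf P_i$ is $\mathbf P_0$ conditioned on an event of probability $\beta^{r_h}$. When the second condition holds,
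$$\mathbf P(i^\star\in\mathcal L)=\frac1I\sum_i\mathbf P_i(i\in\mathcal L)\le\frac{\beta^{-r_h}}I\sum_i\mathbf P_0(i\in\mathcal L)\le Lq^{-\gamma k/8}\le\theta.$$

So with probability at least $1-3\theta$, the first condition holds and $i^\star\notin\mathcal L$. In that case a fresh set $W$ avoids $\mathcal L$ with probability at least $1-L\beta=1-\theta$. When it does, every peak meets $S_h$ in fewer than $\theta k$ elements, and Lemma 4.3(2) gives
$$\bar f(S_h)/k\le\varphi\big(\min\{|S_h\cap R|/k,\,1\}\big)+2\theta.$$
In all other cases $\bar f(S_h)/k\le1$. Jensen's inequality over $R$ completes the proof. □

**Theorem 5.2.** *For every $\alpha>1-1/e$ and $B\ge1$ there are $c,k_0>0$ such that the following holds for $l\ge k\ge k_0$, $n\ge k_0l$ and $0<v\le k/2$. For every learner that uses $m\le ckM$ tasks and outputs at most $Bl$ elements, there is a distribution with $\mathrm{OPT}(\mathcal D)\ge v$ and $\mathbf E[F_{\mathcal D}(S)]<\alpha\,\mathrm{OPT}(\mathcal D)$.*

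*Proof.* Take $\epsilon=0$, and take $\theta$ so small that $1-1/e+6\theta<\alpha(1-\theta)$. With $c=c_1$, Lemma 5.1 gives $\mathbf E[\mathrm{val}_h]\le1-1/e+6\theta$, so (3) fails. □

### 5.3. Below the threshold

Now let $\epsilon>0$, and call the cells $(g,\kappa^\star(g))$ *secret*. Let $\mu_h$ be the largest posterior probability, given the training records, that a particular cell of block $h$ is secret. Let
$$\xi=\frac{\epsilon^2\pi}{(1-\epsilon)\big(1-(1-\epsilon)\pi\big)}$$
be the $\chi^2$-divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}((1-\epsilon)\pi)$.

**Lemma 5.3.** *We have*
$$\mathbf E[\varphi(y_h)]\le\mathbf E\big[\varphi\big((1-\epsilon+\epsilon\mu_h)\sigma_h\big)\big]\qquad\text{and}\qquad\mathbf P(\mu_h>\theta)\le\frac{64\xi m}M+\theta.$$

*Proof.* Let $S_h^\star$ be the part of $S_h$ that lies in secret cells. Then $y_h=(1-\epsilon)\sigma_h+\epsilon|S_h^\star|/s$. Given $h$, the records and the learner's coins, the set $S_h$ is fixed and $|S_h^\star|$ has expectation at most $\mu_h|S_h|$. Jensen's inequality gives the first claim.

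By (4), we have $r_h\le(\ln q)/(2\xi)$ except with probability $64\xi m/M$. Condition on such a value of $r_h$ and fix a group $g$. The posterior of $\kappa^\star(g)$ depends only on which cells of this group were live. Consider the reference law under which each of them is live with probability $(1-\epsilon)\pi$, and write $\mathbf E_0$ for its expectation. Let $\Lambda_c$ be the likelihood ratio of the hypothesis $\kappa^\star(g)=c$ against this law. Then $\mathbf E_0[\Lambda_c^2]=(1+\xi)^{r_h}\le\sqrt q$.

The expected largest posterior probability in group $g$ therefore equals
$$\frac1q\mathbf E_0\big[\max_c\Lambda_c\big]\le\frac1q\Big(\sum_c\mathbf E_0[\Lambda_c^2]\Big)^{1/2}\le q^{-1/4}.$$
Summing over groups, the conditional expectation of $\mu_h$ is at most $Jq^{-1/4}\le\theta^2$. Markov's inequality gives the second claim. □

**Theorem 5.4.** *Let $0<\alpha<1-1/e$ and $0<v\le k/2$, and let $k$ and $n/l$ be sufficiently large in terms of $\alpha$. Then $m^\star(\alpha)\ge\alpha^2M/80000$. If $l\ge2k$ and $\alpha=1-1/e-\Delta$ with $\Delta\le1/44$, then $m^\star(\alpha)\ge M/(500\Delta)^2$.*

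*Proof.* Take $B=1$. For large $k$, both claimed bounds are less than $c_1kM$, so Lemma 5.1 applies to every $m$ below them.

For the first bound, take $\theta=\alpha/25$ and $\epsilon=1-\theta$, so that $\xi\le2/\theta$. If $m\le\theta^2M/128=\alpha^2M/80000$, then $\mu_h\le\theta$ except with probability $2\theta$. When $\mu_h\le\theta$, we have $\varphi((1-\epsilon+\epsilon\mu_h)\sigma_h)\le2\theta\sigma_h$. Lemmas 5.1 and 5.3, together with (4), give
$$\mathbf E[\mathrm{val}_h]\le6\theta+2\theta+4\theta<\alpha(1-\theta).$$
So (3) fails.

For the second bound, take $\theta=\Delta/9$ and $\epsilon=22\Delta\le1/2$. Since $\pi\le1/2$, we have $\xi\le2\epsilon^2$. If $m\le M/(500\Delta)^2\le M/(512\epsilon^2)$, then $\mu_h\le\theta\le1/2$ with probability at least $1/2$. For $\nu\in[3/4,1]$,
$$\max_{\sigma\ge0}\Big(\varphi(\nu\sigma)-\frac\sigma e\Big)=1-\frac{2+\ln\nu}{e\nu}\le1-\frac2e-\frac{1-\nu}e.$$
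The inequality holds because the derivative of $(2+\ln\nu)/\nu$ is $-(1+\ln\nu)/\nu^2\le-1$ on this interval. Apply it with $\nu=1-\epsilon/2$ when $\mu_h\le\theta$, and with $\nu=1$ otherwise. This gives
$$\mathbf E[\mathrm{val}_h]\le1-\frac2e+\frac{1+1/k}e-\frac\epsilon{4e}+6\theta\le1-\frac1e-2\Delta+7\theta=\alpha-2\theta.$$
Again (3) fails. □

This completes the proof of Theorem 2.2.

## 6. Overfitting

Theorem 5.2 leaves open the possibility that maximizing the training value is as good as any other way to learn. We now show that it can need a factor of order $k$ more tasks than PRICE-LEARNER to reach any constant ratio.

**Theorem 6.1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $k\ge C$, let $l$ be a multiple of $k$, and let $n\ge Cl$. There is a distribution $\mathcal D$ with $\mathrm{OPT}(\mathcal D)\ge(1-1/e)k$ such that, for each $m$ with $Cl/k\le m\le cl\ln(n/l)$, both of the following hold with probability at least $1-\epsilon$.*

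1. *Some summary has $\hat F(S)\ge(1-\epsilon)k$.*
2. *For every summary $S$ there is a $y\in[0,1]$ such that*
$$\hat F(S)\le\big(1-y+\varphi(y)+\epsilon\big)k\qquad\text{and}\qquad F_{\mathcal D}(S)\le\big(\varphi(y)+\epsilon\big)k.$$

*Proof.* Set
$$\theta=\frac\epsilon5,\quad L=\Big\lceil\frac{1/\theta+1}\theta\Big\rceil,\quad\beta=\frac\theta L,\quad\delta=\frac\theta{3L},\quad\gamma=\min\{\gamma_0(\delta),L^{-2}\},\quad c=\frac\gamma{32\ln(1/\beta)},$$
and let $C$ be sufficiently large. Use $b=l/k$ blocks, each a copy of $[k]\times[q]$ with $q=\lfloor n/l\rfloor$. View the words of Lemma 4.1, for $s=k$, as $k$-subsets of a block. Set one word aside and let $\mathcal A$ consist of the others, so that $|\mathcal A|\ge q^{\gamma k/4}$.

A task chooses a uniformly random block and labels each member of $\mathcal A$ independently, as a peak with probability $\beta$ and as a pit otherwise. It is the function of Lemma 4.3 on that block. By Lemma 4.3(3), the summary consisting of the set-aside words has test value $(1-1/e)k$.

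Let $\nu_h$ be the fraction of the training tasks that come from block $h$. Then $\mathbf E\sum_h|\nu_h-1/b|\le\sqrt{b/m}\le\theta^2$. So with probability at least $1-\theta$,
$$\sum_h|\nu_h-1/b|\le\theta.\tag{5}$$

*Part 1.* Condition on the fractions $\nu_h$. A block with $\nu_h\le2/b$ has $r\le4ck\ln q$ training tasks, so $\beta^r\ge q^{-\gamma k/8}$. The probability that these tasks have no common peak is at most $\exp(-|\mathcal A|\beta^r)\le\theta^2$. Hence, with probability at least $1-\theta$, the blocks with $\nu_h\le2/b$ and no common peak have total $\nu$-weight at most $\theta$. Under (5), the blocks with $\nu_h>2/b$ have total weight at most $2\theta$. Choosing a common peak in every other block gives training value at least $(1-3\theta)(1-3\delta)k\ge(1-\epsilon)k$.

*Part 2.* Assume (5), fix a summary $S$, and let $\sigma_h=|S_h|/k$. Call block $h$ *large* if $\sigma_h>1/\theta$, and put $y_h=0$ for large blocks. At most a $\theta$ fraction of the blocks are large.

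In any other block, let $\mathcal A_h$ consist of the members of $\mathcal A$ that meet $S_h$ in at least $\theta k$ elements. By Lemma 4.2, $|\mathcal A_h|<L$. Let $S_h^0$ be the part of $S_h$ outside these members, and put $y_h=|S_h^0|/k$. For every task $f$ of the block and every $T\subseteq S_h$ with $|T|\le k$, subadditivity and Lemma 4.3(2) give
$$f(T)\le k\big(\varphi(y_h)+2\theta\big)+f(S_h\setminus S_h^0).\tag{6}$$
Let $y\in[0,1]$ be the average of the $y_h$ over all blocks.

The last term of (6) is at most $k(\sigma_h-y_h)$. So in every block, including the large ones, every task satisfies
$$\bar f(S)/k\le\min\{1,\ \varphi(y_h)+\sigma_h-y_h+2\theta\}.$$
The $\sigma_h$ average to at most $1$. By (5) and the concavity of $\varphi$, we get $\hat F(S)/k\le\varphi(y)+1-y+3\theta$.

For a fresh task from a block that is not large, all members of $\mathcal A_h$ are pits except with probability $L\beta=\theta$. When they are, the last term of (6) is at most $3\delta kL=\theta k$. Allowing another $\theta$ for the large blocks, we get $F_{\mathcal D}(S)/k\le\varphi(y)+5\theta$. □

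**Training value against test value.** In part 2, the training bound decreases with $y$ and the test bound increases. Up to the term $\epsilon$, they meet at $1-1/e$ when $y=1$. Since $\varphi(y)\le1-1/e-(1-y)/e$, every summary satisfies
$$\hat F(S)\ge\Big(1-\frac1e+\Delta\Big)k\quad\Longrightarrow\quad F_{\mathcal D}(S)\le\Big(1-\frac1e-\frac\Delta e+2\epsilon\Big)k.$$
If $S$ maximizes $\hat F$, then parts 1 and 2 give $y^2/3\le y-\varphi(y)\le2\epsilon$, and hence $F_{\mathcal D}(S)\le4\sqrt\epsilon\,k$. This holds however ties are broken. On the same distribution, for large $k$, PRICE-LEARNER reaches ratio $1-1/e-\epsilon$ after $O(\epsilon^{-2}(l/k)\log(n/l))$ tasks.

## 7. Related Work

The two-stage problem is due to Balkanski et al. (2016). Later work treated matroid constraints (Stan et al., 2017), streaming and distributed computation (Mitrovic et al., 2018), and non-monotone tasks (Tang, 2023). The distributional formulation and the uniform convergence bound come from Stan et al. (2017). Closest to our algorithm is that of Nikolaou et al. (2025), who apply online convex optimization to a fractional summary. Their result covers weighted threshold potentials, a subclass of submodular functions, and their regret bound grows polynomially with $n$. We know of no earlier lower bound showing a dependence of the number of tasks on the target ratio.

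The case $l=k$ is stochastic submodular maximization (Karimi et al., 2017). Hassani et al. (2017) obtain ratio $1/2$ by mirror ascent with a logarithmic dependence on $n$, and Mokhtari et al. (2018) obtain $1-1/e$ by a stochastic continuous greedy method. For $l=k$, upper bounds similar to Theorem 3.2 follow from the online analyses of Streeter and Golovin (2008) and Harvey et al. (2020). Our scan adapts the random greedy algorithm of Buchbinder et al. (2014) to a fractional ground set, and the passage from regret to test value is standard (Cesa-Bianchi et al., 2004).

The barrier at $1-1/e$ is classical for value queries (Nemhauser and Wolsey, 1978) and for polynomial time (Feige, 1998). Neither result restricts a learner that sees whole functions and has unlimited time. Our model also differs from optimization from samples (Balkanski et al., 2017), where one observes the values of a single function on random sets.

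Lemma 4.3 builds on three constructions. Mirrokni et al. (2008) smooth a function with a hidden good solution. Balcan and Harvey (2018) construct matroids with many prescribed sets of low rank. Dobzinski and Vondrák (2013) introduce multi-peak submodular functions, in which each set is close to at most one peak, and derive a communication lower bound at ratio $3/4$ for public projects. Our construction allows a set to meet several peaks and pits at once.

Finally, empirical optimization is known to fail in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016). The idea of attaching a random subset of a code to each sample, so that some codeword looks good on all training samples, is taken from Feldman (2016).

## 8. Conclusions

For large $k$ and $n/l$, we have determined the order of the sample complexity of two-stage submodular maximization at every fixed ratio in $(0,1)$ other than $1-1/e$. Below that ratio, submodularity saves a factor of $k$, and an efficient algorithm achieves the saving. Above it, enumeration is already optimal up to constants.

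Three questions remain open. We do not determine the sample complexity at exactly $1-1/e$. The constants $k_0$ in our lower bounds are large, and we do not know how early the jump becomes visible. Finally, our hard tasks are general submodular functions, and the picture may be different for coverage functions.

## References

M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 2018.

E. Balkanski, A. Krause, B. Mirzasoleiman, and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. In *ICML*, 2016.

E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. In *STOC*, 2017.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.

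S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. In *SODA*, 2013.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

N. J. A. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In *NeurIPS*, 2020.

H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. In *NIPS*, 2017.

M. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. In *NIPS*, 2017.

V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

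M. Mitrovic, E. Kazemi, M. Zadimoghaddam, and A. Karbasi. Data summarization at scale: A two-stage submodular approach. In *ICML*, 2018.

A. Mokhtari, H. Hassani, and A. Karbasi. Conditional gradient method for stochastic submodular maximization: Closing the gap. In *AISTATS*, 2018.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

I. Nikolaou, M. Stouras, S. Ioannidis, and E. Terzi. Online two-stage submodular maximization. arXiv:2510.19480, 2025.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi. Probabilistic submodular maximization in sub-linear time. In *ICML*, 2017.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

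S. Tang. Data summarization beyond monotonicity: Non-monotone two-stage submodular maximization. arXiv:2309.05183, 2023.

# Appendix

## A. Auxiliary lemmas

*Proof of Lemma 2.1.* The normalizing constants telescope, so
$$\sum_j\ln\langle x_j,e^{\eta P_j}\rangle=\ln\Big(\frac1{|\Omega|}\sum_{a\in\Omega}e^{\eta\sum_jP_j(a)}\Big)\ge\ln\frac{|O|}{|\Omega|}+\frac\eta{|O|}\sum_jP_j(O).$$
The inequality keeps only the terms in $O$ and applies Jensen's inequality. Each term on the left is at most $(e^\eta-1)\langle x_j,P_j\rangle\le(\eta+\eta^2)\langle x_j,P_j\rangle$. Divide by $\eta$. □

*Proof of Lemma 4.1.* Let $d=\lfloor\gamma k\rfloor+1\le s$. The number of words that agree with a given word in at least $d$ positions is at most
$$\binom sdq^{s-d}\le(4e/\gamma)^dq^{s-d}\le q^{s-d/2}.$$
Choosing words greedily therefore yields at least $q^{d/2}$ of them. □

*Proof of Lemma 4.2.* Distinct members satisfy $x(A\cap A')\le\gamma$. If $L$ members had $x(A)\ge\theta$, then Bonferroni's inequality would give $x(E)\ge L\theta-\binom L2\gamma\ge\sigma+1/2$, a contradiction. □

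## B. Proof of Lemma 4.3

Throughout this proof, constants hidden by $O(\cdot)$ depend only on $\delta$. We will choose a constant $K\ge1$ in terms of $\delta$, and then choose $\gamma_0<\delta/2$ sufficiently small in terms of $\delta$ and $K$.

**Profiles.** Fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Let $\zeta(s)=\int_0^s\chi$, so that $s-2\delta\le\zeta(s)\le s$ for $s\ge0$. For $s\in[0,1]$, put
$$g_A(s)=\begin{cases}\big(1-(1-\delta)\zeta(s)\big)^{-1}&\text{if }A\text{ is a peak},\\ 1-(1-\delta)\chi(s)&\text{if }A\text{ is a pit}.\end{cases}$$
In both cases,
$$g_A=1\text{ on }[0,\delta],\qquad\delta\le g_A\le1/\delta,\qquad g_A'\le(1-\delta)g_A^2.\tag{7}$$

**A smooth function.** Let $X=\{x\in[0,1/k]^E:x(E)\le\delta^{-2}+1\}$. For $x\in X$, write $t=x(E)$ and $t_A=x(A)\le1$. For $a\in E$, define
$$w_a=\prod_{A\ni a}g_A(t_A),\qquad d_a=w_a-1-\sum_{A\ni a}\big(g_A(t_A)-1\big),$$
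$$u_a=\sum_{\{A,A'\}:\ a\in A\cap A'}\chi(2t_A)\,\chi(2t_{A'}),$$
where the last sum is over unordered pairs of distinct members of $\mathcal A$. Let
$$H(x)=t+\sum_A\int_0^{t_A}(g_A(s)-1)\,ds+\sum_ax_ad_a-K\Big(\sum_ax_au_a\Big)^2,\qquad G=1-e^{-H}.$$

Fix $x\in X$, and call $A$ *active* if $t_A\ge\delta/2$. Inactive members do not affect any of these formulas near $x$. By Lemma 4.2, for small $\gamma$ there are fewer than $L_0=\lceil2(\delta^{-2}+2)/\delta\rceil$ active members. It follows that $w_a\ge\delta^{L_0}$, and that $w_a$, $d_a$, $u_a$ and their partial derivatives of order at most two are $O(1)$.

Let $Z$ be the set of elements that lie in at least two active members. Then
$$x(Z)\le L_0^2\gamma,\qquad\sum_{A\text{ active}}t_A\le t+L_0^2\gamma.\tag{8}$$
For $a\notin Z$, both $d_a$ and $u_a$ vanish near $x$. Hence the sums $\sum_cx_cd_c$ and $\sum_cx_cu_c$ are $O(\gamma)$. They remain $O(\gamma)$ if $d_c$ or $u_c$ is replaced by one of its partial derivatives of order at most two.

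**Derivatives.** We have $\partial_bd_a=\partial_bw_a-\sum_{A\ni a,b}g_A'(t_A)$. Together with the preceding estimates, this gives
$$\partial_aH=w_a+O(K\gamma),\tag{9}$$
$$\partial_a\partial_bH=\partial_bw_a+\partial_ad_b-2Ku_au_b+O(K\gamma).\tag{10}$$
Choose $K$ so that $2K\ge|\partial_bw_a+\partial_ad_b|+1$ always holds. For small $\gamma$, (9) gives $\partial_aH>0$. We claim that
$$\partial_a\partial_bH\le\partial_aH\,\partial_bH.\tag{11}$$
Call $A$ *strong* if $t_A\ge\delta$. There are two cases.

*Each of $a$ and $b$ lies in at least two strong members.* Then $u_a,u_b\ge1$. By (10), $\partial_a\partial_bH\le-1+O(K\gamma)\le0$, and (11) follows.

*One of them lies in at most one strong member.* Since (11) is symmetric, we may assume that it is $b$. Then $d_b$ vanishes near $x$. In the identity
$$\partial_bw_a=w_a\sum_{A\ni a,b}\frac{g_A'(t_A)}{g_A(t_A)},$$
only the strong member containing $b$ can contribute, and for that member $g_A(t_A)=w_b$. So (7) gives $\partial_bw_a\le(1-\delta)w_aw_b$. By (9) and (10),
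$$\partial_aH\,\partial_bH-\partial_a\partial_bH\ge\delta w_aw_b-O(K\gamma)\ge\delta^{2L_0+1}-O(K\gamma)\ge0.$$

This proves (11). Therefore $\partial_aG>0$ and $\partial_a\partial_bG=e^{-H}(\partial_a\partial_bH-\partial_aH\,\partial_bH)\le0$ throughout $X$.

**The set function.** The estimates above also give
$$H=t+\sum_{A\text{ active}}\int_0^{t_A}(g_A(s)-1)\,ds+O(K\gamma).\tag{12}$$
By (7) and (8), this implies $H\ge\delta t-O(K\gamma)\ge\delta t-1$. If $t\ge\delta^{-2}$, then $H\ge1/\delta-1\ge\ln(1/\delta)$, and so $G\ge1-\delta$. Hence the two cases of the following definition agree where they overlap:
$$f(S)=\begin{cases}k\min\{G(\mathbf 1_S/k),\,1-\delta\}&\text{if }|S|\le(\delta^{-2}+1)k,\\(1-\delta)k&\text{if }|S|\ge\delta^{-2}k.\end{cases}$$

Clearly $f(\emptyset)=0$. It suffices to check monotonicity and submodularity on quadruples $S$, $S\cup\{a\}$, $S\cup\{b\}$, $S\cup\{a,b\}$. If $|S|\ge\delta^{-2}k$, all four values are equal. Otherwise, since $k\ge2$, the four corresponding points and the square between them lie in $X$. The required inequalities hold for $G$ by integrating its derivatives, and truncating a monotone submodular function at a constant preserves them.

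**Property 3.** At $x=\mathbf 1_T/k$ no member is active, so $H=t$. Since $\varphi(1)\le1-\delta$, we get $f(T)=k\varphi(|T|/k)$. As $\gamma k\ge1$, this applies to singletons and gives $f(\{a\})=k\varphi(1/k)\le1$. Thus $f$ is a task.

**Property 1.** At $x=\mathbf 1_A/k$ only $A$ can be active, so $H=\int_0^tg_A$ with $t=|A|/k$. For a pit, $G\le H\le2\delta+\delta$. For a peak, the claim is trivial if $t\le2\delta$. Otherwise
$$H\ge\int_{2\delta}^t\frac{(1-\delta)\,ds}{1-(1-\delta)(s-2\delta)}=-\ln\big(1-(1-\delta)(t-2\delta)\big),$$
so $G\ge(1-\delta)(t-2\delta)\ge t-3\delta$. The truncation level $1-\delta$ is also at least $t-3\delta$.

**Property 2.** Let $x=\mathbf 1_T/k$, so that $t\le1$. If $\theta>1/2$, then $f(T)/k\le t\le\varphi(t)+1/e$, which suffices. Suppose that $\theta\le1/2$. Pits contribute at most $0$ to (12). For a peak, $g_A(s)-1\le s/(1-s)\le2s$ on $[0,1/2]$, so its contribution is at most $t_A^2\le\theta t_A$. By (8),
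$$H\le t+\theta+O(K\gamma)\le t+\theta+\delta.$$
Since $\varphi$ is increasing and is $1$-Lipschitz on $[0,\infty)$, we conclude that $f(T)/k\le\varphi(t)+\theta+\delta$. □
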